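# A short proof of weak convergence for an equilibrium problem and two relatively asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wang and Song on common solutions of a monotone equilibrium problem and the fixed point problems of two relatively asymptotically nonexpansive mappings. The setting is a smooth and uniformly convex Banach space with a weakly sequentially continuous duality mapping, and the control conditions are theirs. Uniform smoothness is not needed. The argument rests on the three-point identity, and one estimate yields both the weak convergence of the iterates and the strong convergence of their generalized projections. Asymptotic fixed points are taken along subsequences of the powers, as in the original proof. An example shows that the theorem is false without this convention.

**Keywords:** equilibrium problem; asymptotic fixed point; generalized projection; three-point identity; weak convergence

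## 1 Introduction and preliminaries

Throughout, $E$ is a smooth and uniformly convex real Banach space, and $C\subset E$ is nonempty, closed and convex. The equilibrium problem for $F:C\times C\to\mathbb R$ asks for a point of
$$EP(F)=\{p\in C: F(p,x)\ge 0 \text{ for all } x\in C\}.$$
We impose the usual conditions, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le 0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and weakly lower semicontinuous.

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. Uniform convexity means that unit vectors $u_n,v_n$ with $\|u_n+v_n\|\to2$ satisfy $u_n-v_n\to0$. The space $E$ is reflexive, and its normalized duality mapping, defined by $\langle u,Ju\rangle=\|u\|^2=\|Ju\|^2$, is a bijection $J:E\to E^*$; see [1]. It is *weakly sequentially continuous* if $u_n\rightharpoonup u$ implies $Ju_n\rightharpoonup Ju$. Put
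$$\phi(u,v)=\|u\|^2-2\langle u,Jv\rangle+\|v\|^2 .$$
For a nonempty closed convex set $K\subset E$, the generalized projection $\Pi_Kv$ of Alber [2] is the unique minimizer of $\phi(\cdot,v)$ on $K$. Directly from the definition of $\phi$, we have
$$\phi(u,v)\ge(\|u\|-\|v\|)^2 \tag{1.1}$$
and the *three-point identity* (see [3] for general Bregman distances)
$$\phi(q,u)=\phi(q,v)+\phi(v,u)+2\langle q-v,Jv-Ju\rangle . \tag{1.2}$$

Let $T:C\to C$ have fixed point set $F(T)$. We call $p\in C$ an *asymptotic fixed point* of $T$, and write $p\in\widetilde F(T)$, if there are points $u_k\in C$ and positive integers $n_1<n_2<\cdots$ with
$$u_k\rightharpoonup p,\qquad u_k-T^{n_k}u_k\to0. \tag{1.3}$$
The mapping $T$ is *relatively asymptotically nonexpansive* with the sequence $\{\mu_n\}\subset[0,\infty)$ if $\mu_n\to0$, $\widetilde F(T)=F(T)\neq\emptyset$, and
$$\phi(q,T^nx)\le(1+\mu_n)\phi(q,x)\qquad(q\in F(T),\ x\in C,\ n\ge1).$$

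**Remark 1.1** The definition printed by Wang and Song [4] has $n_k=k$ in (1.3). Their proof applies it to an arbitrary weakly convergent subsequence of the iterates, so the definition they use is (1.3). This is the reading their theorem requires: Example 2.4 shows that it is false if only $n_k=k$ is allowed.

Weak convergence theorems of the kind considered here were obtained for relatively nonexpansive mappings by Matsushita and Takahashi [5] and, together with an equilibrium problem, in [6, 7]. Wang and Song [4, Theorem 2.1] treated the asymptotic class introduced in [8]. Their proof follows the established pattern. It obtains asymptotic regularity from a convexity inequality for $\|\cdot\|^2$ and the uniform continuity of $J$ and $J^{-1}$. It then shows that the projections of the iterates form a Cauchy sequence, and identifies their limit through the variational characterization of the projection. An Opial-type comparison of two cluster points, as in Nguyen [9, Proposition 2.7 and Example 2.9], is a quicker way to weak convergence, but does not identify the limit with that of the projections.

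In this article, identity (1.2) replaces these tools. Its last term is bounded below in the equilibrium step, cancels in the averaging step, and tends to zero at a weak cluster point. The only property of the projection that we use is that it is a minimizer.

We need three elementary facts. They are known, from [10], [11] and [8] respectively, and we prove them in full. The third serves only to make the projection in the theorem well defined.

**Lemma 1.2** *If $\phi(u_n,v_n)\to0$ and one of the sequences $\{u_n\},\{v_n\}$ is bounded, then $u_n-v_n\to0$.*

*Proof* By (1.1), $\|u_n\|-\|v_n\|\to0$. Arguing by subsequences, we may assume that both norms tend to some $a$, and that $a>0$. Then $\langle u_n,Jv_n\rangle\to a^2$, so
$$\|u_n+v_n\|\,\|v_n\|\ge\langle u_n+v_n,Jv_n\rangle\to2a^2 .$$
Hence $\|u_n+v_n\|\to2a$. Apply uniform convexity to $u_n/\|u_n\|$ and $v_n/\|v_n\|$. □

**Lemma 1.3** *Under* (A1)–(A4), *$EP(F)=\{p\in C:F(x,p)\le0\text{ for all }x\in C\}$. In particular, $EP(F)$ is closed and convex.*

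*Proof* The inclusion $\subset$ follows from (A2). Let $p$ belong to the right-hand side, let $x\in C$, and put $x_t=tx+(1-t)p$ for $0<t<1$. By (A1) and (A4),
$$0\le tF(x_t,x)+(1-t)F(x_t,p)\le tF(x_t,x).$$
Now (A3) gives $F(p,x)\ge0$. The last assertion follows from (A4). □

**Lemma 1.4** *If $T:C\to C$ is relatively asymptotically nonexpansive, then $F(T)$ is closed and convex.*

*Proof* A limit of fixed points lies in $\widetilde F(T)=F(T)$. Let $p=t_1q_1+t_2q_2$ be a convex combination of two fixed points. Averaging (1.2) over $q=q_1,q_2$, with $v=p$ and $u=T^np$, gives
$$\phi(p,T^np)=\sum_jt_j\big(\phi(q_j,T^np)-\phi(q_j,p)\big)\le\mu_n\sum_jt_j\phi(q_j,p)\to0 .$$
By Lemma 1.2, $T^np\to p$, so $p\in\widetilde F(T)=F(T)$. □

## 2 Main results

**Theorem 2.1** *Let $C$ be a nonempty closed convex subset of a smooth and uniformly convex Banach space $E$ whose duality mapping $J$ is weakly sequentially continuous. Let $F:C\times C\to\mathbb R$ satisfy* (A1)–(A4). *Let $T,S:C\to C$ be relatively asymptotically nonexpansive, with asymptotic fixed points as in* (1.3) *and with sequences $\{\mu_{n,1}\}$, $\{\mu_{n,2}\}$. Suppose that $\Phi=F(T)\cap F(S)\cap EP(F)\ne\emptyset$. Let $y_0\in E$, and let $x_n\in C$ and $y_{n+1}\in E$ satisfy, for $n\ge0$,*
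$$\begin{cases}F(x_n,x)+\frac1{r_n}\langle x-x_n,Jx_n-Jy_n\rangle\ge0\quad\text{for all }x\in C,\\[2pt] y_{n+1}=J^{-1}(\alpha_nJx_n+\beta_nJT^nx_n+\gamma_nJS^nx_n),\end{cases}$$
*where $r_n\ge r>0$, $\alpha_n,\beta_n,\gamma_n\in[0,1]$, and*

- (i) *$\alpha_n+\beta_n+\gamma_n=1$;*
- (ii) *$\sum_{n\ge1}\mu_n<\infty$, where $\mu_n=\max\{\mu_{n,1},\mu_{n,2}\}$;*
- (iii) *$\liminf\alpha_n\beta_n>0$ and $\liminf\alpha_n\gamma_n>0$.*

*Then $\Pi_\Phi x_n$ converges in norm to a point $\bar x\in\Phi$, and $x_n\rightharpoonup\bar x$.*

*Proof* Put $\mu_0=0$. By Lemmas 1.3 and 1.4, $\Pi_\Phi$ is well defined.

**Step 1: a descent inequality.** For $x\in C$, the choice of $x_n$ and (A2) give $\langle x-x_n,Jx_n-Jy_n\rangle\ge r_nF(x,x_n)$. By (1.2), this says
$$\phi(x,x_n)+\phi(x_n,y_n)+2r_nF(x,x_n)\le\phi(x,y_n). \tag{2.1}$$
Next let $q\in\Phi$. Write (1.2) with $v=y_{n+1}$ and $u=x_n,\,T^nx_n,\,S^nx_n$, and average with weights $\alpha_n,\beta_n,\gamma_n$. The pairings cancel by the definition of $y_{n+1}$, leaving
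$$\phi(q,y_{n+1})+d_n=\alpha_n\phi(q,x_n)+\beta_n\phi(q,T^nx_n)+\gamma_n\phi(q,S^nx_n), \tag{2.2}$$
where
$$d_n=\alpha_n\phi(y_{n+1},x_n)+\beta_n\phi(y_{n+1},T^nx_n)+\gamma_n\phi(y_{n+1},S^nx_n).$$
Since $F(q,x_{n+1})\ge0$, (2.1) and (2.2) yield
$$\phi(q,x_{n+1})+\phi(x_{n+1},y_{n+1})+d_n\le(1+\mu_n)\phi(q,x_n). \tag{2.3}$$
Let $K_n=\prod_{k\ge n}(1+\mu_k)$, so that $K_n\to1$ by (ii). By (2.3), $K_n\phi(q,x_n)$ is nonincreasing. Therefore
$$\ell(q):=\lim_{n\to\infty}\phi(q,x_n)\ \text{ exists, and }\ \ell(q)\le K_m\phi(q,x_m)\qquad(q\in\Phi,\ m\ge0). \tag{2.4}$$
In particular, $\{x_n\}$ is bounded by (1.1), and (2.3) gives $\phi(x_n,y_n)\to0$ and $d_n\to0$.

**Step 2: weak cluster points lie in $\Phi$.** By Lemma 1.2, $x_n-y_n\to0$, so $\{y_n\}$ is bounded. By (iii), the three weights in $d_n$ are eventually bounded away from zero. Lemma 1.2 then shows that the distances from $y_{n+1}$ to $x_n$, $T^nx_n$ and $S^nx_n$ all tend to zero. Thus
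$$x_n-T^nx_n\to0,\qquad x_n-S^nx_n\to0 .$$
Let $x_{n_k}\rightharpoonup p$. Then $p\in C$, and $p\in F(T)\cap F(S)$ by (1.3). For $x\in C$, (2.1) gives
$$2r_nF(x,x_n)\le\phi(x,y_n)-\phi(x,x_n)=\|y_n\|^2-\|x_n\|^2-2\langle x,Jy_n-Jx_n\rangle .$$
The right-hand side tends to zero along $\{n_k\}$, because $Jx_{n_k}$ and $Jy_{n_k}$ both converge weakly to $Jp$. As $r_n\ge r$, (A4) gives $F(x,p)\le0$. So $p\in\Phi$ by Lemma 1.3.

**Step 3: convergence.** Let $x_{n_k}\rightharpoonup p$ as above. Take $v=p$ and $u=x_{n_k}$ in (1.2). Since $Jx_{n_k}\rightharpoonup Jp$, we obtain in the limit
$$\ell(q)=\phi(q,p)+\ell(p)\qquad(q\in\Phi). \tag{2.5}$$
Apply this to $q=z_m:=\Pi_\Phi x_m$. By (2.4) and the minimality of $z_m$,
$$\phi(z_m,p)=\ell(z_m)-\ell(p)\le K_m\phi(z_m,x_m)-\ell(p)\le K_m\phi(p,x_m)-\ell(p)\longrightarrow0. \tag{2.6}$$
Hence $z_m\to p$ by Lemma 1.2. The bounded sequence $\{x_n\}$ has a weak cluster point, and we have shown that each one equals $\bar x:=\lim z_m$. Since $E$ is reflexive, $x_n\rightharpoonup\bar x$. □

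**Remark 2.2** Theorem 2.1 contains [4, Theorem 2.1], read as in Remark 1.1, with smoothness in place of uniform smoothness. It applies to any sequence satisfying the recursion. That the recursion can always be carried out is the existence result of [6, 11], which the proof does not use.

Two of the identities above have precedents. Formula (2.2) is the bias–variance decomposition for Bregman distances (see [12]), and dual averages of Bregman nonexpansive operators are studied in [13]. In Hilbert space, (2.5) and the convergence of the projections of a Fejér monotone sequence to its asymptotic center are classical; see [14, Fact 3.3]. The simplification here comes from using (2.2) to obtain all the residuals at once, and from (2.6), which settles both convergence claims together.

Taking $S=T$ and $\beta_n=\gamma_n=(1-\alpha_n)/2$ gives the case of one mapping.

**Corollary 2.3** *Let $E,C,F,T$ and $\{r_n\}$ be as in Theorem 2.1. Suppose that $\sum\mu_{n,1}<\infty$ and $\Phi=F(T)\cap EP(F)\neq\emptyset$. Let $\alpha_n\in[0,1]$ satisfy $\liminf\alpha_n(1-\alpha_n)>0$, and replace the second line of the recursion by*
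$$y_{n+1}=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JT^nx_n\big).$$
*Then $\{x_n\}$ converges weakly to the norm limit of $\{\Pi_\Phi x_n\}$.*

The following example justifies Remark 1.1. It plays no part in the proof of the theorem.

**Example 2.4** Let $C=E=\mathbb C\oplus\ell^2$, regarded as a real Hilbert space. In $\mathbb C$, put
$$a_1=1,\qquad b_n=e^{2i/n}a_n,\qquad a_{n+1}=\tfrac12(a_n+b_n)=\cos(1/n)\,e^{i/n}a_n .$$
The moduli $\rho_n=|a_n|$ decrease strictly to a positive limit, while the arguments $\sum_{k<n}1/k$ tend to infinity in steps tending to zero. So $\{a_n\}$ has no weak limit.

Choose an orthonormal family $\{e_{n,j}:1\le j<n\}$ in $\ell^2$. Define $T$ on the disjoint chains
$$a_n\mapsto\rho_ne_{n,1}\mapsto\cdots\mapsto\rho_ne_{n,n-1}\mapsto b_n\mapsto0\qquad(n\ge1),$$
the first being $a_1\mapsto b_1\mapsto0$, and put $T=0$ elsewhere. Then $F(T)=\{0\}$, $\|Tu\|\le\|u\|$ for all $u$, and $T^na_n=b_n$. If $u\ne a_n$, then $T^nu$ is orthogonal to $u$, so $\|u-T^nu\|\ge\|u\|$.

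Suppose that $u_n\rightharpoonup p\neq0$ and $u_n-T^nu_n\to0$. Since $\liminf\|u_n\|>0$, we must have $u_n=a_n$ for all large $n$, which is impossible. Thus, if only $n_k=k$ is allowed in (1.3), then $\widetilde F(T)=\{0\}$ and $T$ is relatively asymptotically nonexpansive with $\mu_n=0$.

Now take $F\equiv0$, $S=I$, $r_n=1$, $\alpha_n=\gamma_n=\frac14$, $\beta_n=\frac12$ and $y_0=1$. All the other hypotheses of [4, Theorem 2.1] hold. The recursion becomes $x_0=1$, $x_{n+1}=\frac12(x_n+T^nx_n)$. Hence $x_n=a_n$ for $n\ge1$, and $\{x_n\}$ does not converge weakly.

## References

1. Cioranescu, I: Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems. Kluwer Academic, Dordrecht (1990)
2. Alber, YI: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, AG (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type. Dekker, New York (1996)
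3. Chen, G, Teboulle, M: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. **3**, 538–543 (1993)
4. Wang, W, Song, J: Hybrid projection methods for a bifunction and relatively asymptotically nonexpansive mappings. Fixed Point Theory Appl. **2013**, Article ID 294 (2013)
5. Matsushita, S, Takahashi, W: Weak and strong convergence theorems for relatively nonexpansive mappings in Banach spaces. Fixed Point Theory Appl. **2004**, 37–47 (2004)
6. Takahashi, W, Zembayashi, K: Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces. Nonlinear Anal. **70**, 45–57 (2009)
7. Qin, X, Cho, YJ, Kang, SM: Convergence theorems of common elements for equilibrium problems and fixed point problems in Banach spaces. J. Comput. Appl. Math. **225**, 20–30 (2009)
8. Agarwal, RP, Cho, YJ, Qin, X: Generalized projection algorithms for nonlinear operators. Numer. Funct. Anal. Optim. **28**, 1197–1215 (2007)
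9. Nguyen, QV: Variable quasi-Bregman monotone sequences. arXiv:1505.04460
10. Kamimura, S, Takahashi, W: Strong convergence of a proximal-type algorithm in a Banach space. SIAM J. Optim. **13**, 938–945 (2002)
11. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
12. Adlam, B, Gupta, N, Mariet, Z, Smith, J: Understanding the bias-variance tradeoff of Bregman divergences. arXiv:2202.04167
13. Martín-Márquez, V, Reich, S, Sabach, S: Iterative methods for approximating fixed points of Bregman nonexpansive operators. Discrete Contin. Dyn. Syst. Ser. S **6**, 1043–1063 (2013)
14. Arakcheev, A, Bauschke, HH: On Opial's lemma. arXiv:2503.22004
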